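# Multiscale Federated Optimization over Semi-Decentralized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-decentralized network, agents take local steps, gossip with their neighbors, and reach a server with probability $p$ in each round. We determine, up to logarithmic factors, how many rounds such a network needs to find a stationary point of a stochastic nonconvex objective with a Lipschitz Hessian. One formula covers every graph, every $p$, every number of local updates and every degree of Hessian similarity between the agents. Its lower bound holds for all randomized algorithms. The formula assigns to each curvature scale of the objective a neighborhood of its own size. We attain it with a linear solver that nests many levels of inexact Hessian-vector products without losing a constant factor per level. As consequences, gossip and a server together can be polynomially faster than the best algorithm using either alone, and lattice networks have a critical dimension, equal to seven.

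## 1 Introduction

Suppose that $n$ agents seek a point $x$ with $\|\nabla f(x)\|\le\epsilon$ for the nonconvex problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where agent $i$ can only sample stochastic gradients of $f_i$. In the semi-decentralized model of Wang and Chi [WC23], each round consists of $T_o$ local updates and one exchange. The exchange goes through a server with probability $p$, and over a graph otherwise. Their algorithm PISCO shows that occasional server rounds weaken the dependence of gradient tracking on the graph. This raises a question about the network itself: how much can local updates, gossip and a server achieve together?

Local updates are known to save communication when the agents have similar Hessians, or when the objective is close to quadratic [KKM+20, YM20, PGZ+24]. We measure the first property by a Lipschitz constant $\delta$ of $\nabla f_i-\nabla f$, and the second by a Lipschitz constant $Q$ of $\nabla^2f$. Existing analyses use two levels of information, that of one agent and that of all agents. A network offers every level in between. A larger neighborhood gives less noise and less bias, but takes longer to consult. We show how to use all these levels optimally.

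### 1.1 Our contributions

1. **The minimax complexity on every network.** We prove that the optimal number of rounds is
$$\widetilde\Theta\Big(\tau+\min_{o\in[n]}\ \sup_{0<\lambda\le L}N(\lambda)\,c_o(\lambda)\Big).$$
Here $L$ is the smoothness constant and $\tau$ is the time needed to reach all agents. The factor $N(\lambda)$ is the number of exact gradients needed for a $\lambda$-smooth problem. The factor $c_o(\lambda)$ is the time agent $o$ needs to gather information accurate at curvature scale $\lambda$. All are explicit (Section 2).

2. **A solver that uses all precisions at once.** We solve $(H+\mu I)v=b$, or find negative curvature, from adversarially perturbed products with $H$. Simultaneously for all $\lambda$, only $\widetilde O(\sqrt{\lambda/\mu})$ of the products need error below $\lambda\|v\|$.

3. **A lower bound that is hard at all scales at once.** On an irregular graph, different agents are slow at different scales. We interleave all scales in one instance, so that progress is slow wherever the computation moves.

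4. **Consequences for network design.** On a $k$-dimensional torus with $1\le k\le6$, gossip and server together can beat the better of the two by a factor $p^{-k/8}$. For $k\ge7$, gossip alone handles gradient noise as well as a server that is always available.

| Work | Network | Data | Lipschitz Hessian | Type of result |
|---|---|---|---|---|
| [WC23] | any graph, server w.p. $p$ | unrelated | no | upper bound |
| [LD21] | gossip | unrelated | no | near-tight on worst-case graphs |
| [TR24] | any weighted graph | identical or unrelated | no | near-tight |
| [WBSS21], convex | server in every round | identical | yes | lower bound |
| **This paper** | any graph, server w.p. $p$ | any $\delta$ | any $Q$ | near-tight |

*Table 1: Scope of the closest results. "Near-tight" means tight up to logarithmic factors.*

### 1.2 Related works

**Semi-decentralized and decentralized learning.** Upper bounds for methods that mix gossip with global averaging appear in [CYZ+21, GSHG22, WC23]. Lower bounds that split a chain-like function among distant agents go back to [AS15, SBB+17], and to [LD21] for stochastic nonconvex problems. The closest result on general graphs is by Tyurin and Richtárik [TR24]. For identical data and no assumption on the Hessian, they show that a well-chosen agent should collect minibatches from a well-chosen neighborhood. In our formula, this corresponds to the single scale $\lambda=L$.

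**Local updates.** Hessian similarity is exploited in [KKM+20, KBB+22, PWW+22, PIS+26], and Lipschitz Hessians in [YM20, PGZ+24]. Bullins et al. [BPS+21] solve Newton systems by local steps, given a stochastic Hessian-vector oracle. Woodworth et al. [WBSS21] prove a convex lower bound whose dependence on $T_o$ reappears in our federated case. We borrow their use of links with bounded slope, and their device of releasing a tiny remainder of the gradient with tiny probability.

**Oracle complexity.** Our hard function starts from the chain of Carmon et al. [CDHS20]. We use their random rotations and the randomly masked gradients of [ACD+23]. Replacing each coordinate by a block is the idea behind Zhou's sharp $\epsilon^{-7/4}$ bound [Zho26], extended to randomized algorithms in [ZWZ+26]. Our blocks are strings with a nonuniform mesh.

**Inexact and multilevel solvers.** Inexact Chebyshev iteration is studied in [GO88], and nested Chebyshev polynomials underlie algebraic multilevel preconditioning [AV89]. Nesting an accelerated two-level method such as [KBB+22] costs at least a constant factor per level, which we must avoid. Returning either a solution or negative curvature follows [CDHS17, ROW20]. Our gradient tracker uses the nested reference points of [ZXG20].

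### 1.3 Notation

Norms are Euclidean or operator norms. We write $C$ for absolute constants that may change between occurrences, and $\asymp$ for equality up to such constants. Let
$$\iota=\log\big(2+n+T_o+\tau+L\Delta/\epsilon^2+\sigma/\epsilon\big),$$
where $\Delta$ bounds the initial gap and $\sigma^2$ bounds the variance. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide fixed powers of $\iota$. For $S\subseteq[n]$, put $f_S=|S|^{-1}\sum_{i\in S}f_i$.

## 2 Preliminaries

### 2.1 Communication model

The agents are the vertices of an undirected graph, which may be disconnected. Let $\mathcal B(o,r)$ be the set of agents within distance $r$ of $o$. Let $D$ be the diameter, and put $\tau=\min\{D,1/p\}$.

A round consists of $T_o$ *slots*, each lasting $1/T_o$ rounds, followed by an *exchange*. In each slot, every agent may query one stochastic gradient at a point of its choice. At the exchange, neighbors send each other messages. With probability $p$, independently of everything else, the server is available and all agents can reach each other.

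**Definition 1 (Round complexity).** An algorithm knows the graph and the parameters. It may use shared randomness, unlimited computation and messages of any length. After a prescribed number of slots, a prescribed agent outputs $\hat x$. We denote by $K^\star$ the least time, in rounds, that suffices in every dimension to ensure $\Pr(\|\nabla f(\hat x)\|\le\epsilon)\ge3/4$ on all instances satisfying the assumptions of Section 4.1.

### 2.2 Pools and their prices

Put $\gamma=\min\{L,\sqrt{Q\epsilon}\}$. For $\lambda>0$, define a number of steps and a batch size by
$$N(\lambda)=\frac{\Delta}{\epsilon^2}\min\{\lambda,\sqrt{\gamma\lambda}\},\qquad m(\lambda)=\frac{\sigma^2}{\epsilon^2}\min\Big\{1,\frac{\gamma^4}{\lambda^4}\Big\},$$
and set $N(0)=0$.

**Definition 2 (Pools).** A *pool* of agent $o$ is a set $S$ with a delay $r$. It is either $(\mathcal B(o,r),r)$ for an integer $r\ge0$, or $([n],1/p)$ if $p>0$. The *price* of scale $\lambda$ is
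$$c_o(\lambda)=\frac1{T_o}+\min\Big\{r+\frac{m(\lambda)}{T_o|S|}\ :\ (S,r)\text{ is a pool of }o,\ \ \delta\Big(1-\frac{|S|}n\Big)\le\lambda\Big\}.\tag{2}$$
We write $S_\lambda$ for a minimizing pool, and define
$$\mathcal K=\tau+\min_o\sup_{0<\lambda\le L}N(\lambda)c_o(\lambda).\tag{3}$$

The price is nonincreasing in $\lambda$. The pair $([n],\tau)$ is always a feasible pool.

### 2.3 Inexact Hessian-vector products

Agent $o$ estimates $\nabla f_S(x)$ by sending $x$ to a pool $S$ and collecting the sum of the members' minibatch gradients. Lemma 1 makes this estimate, written $\hat g_S(x)$, reliable.

Suppose $\gamma<L$, and let $H=\nabla^2f(x)$. For $v\ne0$ and a *tolerance* $\lambda<L$, define
$$\mathrm{Prod}(v,\lambda)=\frac{\|v\|}{h}\Big(\hat g_S\big(x+hv/\|v\|\big)-\hat g_S(x)\Big),\qquad h=\frac\lambda Q,\quad S=S_{\lambda/8},\tag{4}$$
where both estimates have accuracy $\lambda h/8$. If $v=0$ or $\lambda\ge L$, set $\mathrm{Prod}(v,\lambda)=0$. When $\gamma=L$, we use $H=0$ and $\mathrm{Prod}=0$ throughout.

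## 3 Proposed MUSCAT Algorithm

MUSCAT (multiscale tracking) is directed by an agent $o$ attaining the minimum in (3). Each iteration has two stages.

- It tracks $\nabla f$ by a telescoping sum over pools, refreshing the terms from more representative pools less often.
- It computes a regularized Newton step, requesting most Hessian-vector products at low precision.

**Algorithm 1: MUSCAT**

1. Set $\mu=48\gamma$, $\varrho=\epsilon/(96\gamma)$, $I=\lceil\Delta/(\gamma\varrho^2)\rceil+1$, $R=\lceil\log_2I\rceil$ and $x^0=0$.
2. Set $\omega_j=2^{-j}\gamma/(12R)$. Let $S^j=S_{\omega_j}$ for $0\le j<R$, and $S^R=[n]$ with delay $\tau$. Put $h_0=f_{S^0}$ and $h_j=f_{S^j}-f_{S^{j-1}}$.
3. For $k=0,\dots,I-1$:
   - For each $j\le R$ such that $2^j$ divides $k$, refresh the estimate $y_j$ of $\nabla h_j(x^k)$, using pooled gradients of accuracy $\gamma\varrho/(6R)$.
   - Put $g=\sum_jy_j$. If $g=0$, output $x^k$.
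   - Compute $v=\mathrm{Solve}(-g,\mu)$, with products taken at $x^k$.
   - If $v$ is returned as a solution and $\|v\|\le\varrho$, output $x^k+v$.
   - Otherwise set $x^{k+1}=x^k+w$, where $w=\pm\varrho v/\|v\|$ and $\langle g,w\rangle\le0$.

The solver uses the following parameters, with a large constant $C$:
$$q=\lceil C\log(2+L/\mu)\rceil,\quad M=q^2,\quad\Gamma=M^2+q,\quad\zeta=1/q,\quad\theta=\Gamma^{-8}.$$
For a shift $\nu\ge\mu$, let $\lambda_j=(L+\nu)\Gamma^{-j}$. Let $J$ be the least integer with $\lambda_{J-4}<\nu/2$, so that $5\le J\le q$.

**Algorithm 2: The multiprecision solver**

**$\mathrm{Cycle}$, at shift $\nu$.** Set $\mathrm{Cycle}_0(r)=r/\lambda_0$. To compute $\mathrm{Cycle}_{j+1}(r)$, start from $v_0=0$. For $i=0,\dots,M+q-1$:

1. If $\|v_i\|>3\|r^{\rm top}\|/(\zeta\lambda_{j+1})$, where $r^{\rm top}$ is the input of the outermost call, abort all calls and report $v_i$ as a *witness*.
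2. Put $r_i=r-\nu v_i-\mathrm{Prod}(v_i,\theta\lambda_{j+1})$ and $w_i=v_i+\mathrm{Cycle}_j(r_i)$.
3. Put $v_{i+1}=2w_i-v_{i-1}$ if $1\le i<M$, and $v_{i+1}=w_i$ otherwise.

Return $v_{M+q}$.

**$\mathrm{Refine}(b,\nu)$.** Start from $v=0$ and $r=b$, and repeat:

1. Add $\mathrm{Cycle}_J(r)$ to $v$. If the cycle aborts, return its witness.
2. Put $r'=b-\nu v-\mathrm{Prod}(v,\zeta^2\nu)$. If $\|r'\|\le\zeta\nu\|v\|$, return the *solution* $v$.
3. If $\|r'\|>\|r\|/2$, return the witness $r'$. Otherwise set $r=r'$.

**$\mathrm{Solve}(b,\mu)$.**

1. Call $\mathrm{Refine}(b,\mu)$. If it gives a solution, return it. Otherwise let $u$ be its witness and set $\nu=\mu$.
2. Call $\mathrm{Refine}(u,\nu')$ for $\nu'=2\nu,4\nu,\dots$, up to the first $\nu'\ge2L$. If a call gives a witness $u'$, restart this step with $(u,\nu)=(u',\nu')$.
3. Among the solutions from step 2, return one with $\langle v,\mathrm{Prod}(v,\mu/16)\rangle\le-3\mu\|v\|^2/16$ as a *negative-curvature direction*.

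A cycle performs $M$ Chebyshev steps and then $q$ damping steps, each using the cycle one level below. The Chebyshev steps lower the curvature scale by about $M^2$. The damping steps keep errors from spreading between scales. They increase the work by a factor $1+1/q$ per level, and hence by at most a factor $e$ overall.

MUSCAT sends one vector and a short header per link per round, and needs the server only to average and broadcast. A server exchange can finish any broadcast or summation in progress. It may therefore replace that round's gossip, as it does in [WC23].

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Network).** The graph is connected or $p>0$, so $\tau<\infty$.

**Assumption 2 (Smoothness).** We have $f(0)-\inf f\le\Delta$. The gradient $\nabla f$ is $L$-Lipschitz and the Hessian $\nabla^2f$ is $Q$-Lipschitz. The value $Q=\infty$ removes the last requirement.

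**Assumption 3 (Similarity).** Each $\nabla f_i-\nabla f$ is $\delta$-Lipschitz, where $\delta\ge0$.

**Assumption 4 (Bounded variance).** A query of agent $i$ at $x$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$, where $\sigma>0$.

No bound on $\|\nabla f_i-\nabla f\|$ is imposed. The setting of [WC23] is covered by $Q=\infty$ and $\delta=2L$.

### 4.2 Convergence and optimality of MUSCAT

**Theorem 1 (Upper bound).** If $N(\gamma)\ge1$, then with probability at least $3/4$, MUSCAT finds an $\epsilon$-stationary point within $\widetilde O(\mathcal K)$ rounds. The bound does not depend on $d$.

**Theorem 2 (Lower bound).** If $N(\gamma)\ge C\iota^5$, then $K^\star\ge\mathcal K/(C\iota^8)$ for every graph and all $p$, $T_o$ and $\delta$. Consequently $K^\star=\widetilde\Theta(\mathcal K)$.

The hypothesis holds for all sufficiently small $\epsilon$. The proofs are in Appendices B and C. Theorem 1 rests on the following result, proved in Appendix A.

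**Theorem 3 (Multiprecision solver).** Let $H$ be symmetric with $\|H\|\le L$, let $b\ne0$, and let $\mu>0$. Suppose that $\mathrm{Prod}(v,\lambda)$ returns an arbitrary vector within $\lambda\|v\|$ of $Hv$. Then $\mathrm{Solve}(b,\mu)$ returns a vector $v\ne0$ that is either

- a solution, with $\|(H+\mu I)v-b\|\le\mu\|v\|/4$, or
- a negative-curvature direction, with $v^\top Hv\le-\mu\|v\|^2/8$.

All tolerances are at least $\mu/q^{O(1)}$. For every $\lambda$, at most $q^{O(1)}\sqrt{\lambda/\mu}$ calls have tolerance at most $\lambda$.

We next evaluate (3) on lattices. Both corollaries are proved in Appendix D.

**Corollary 1 (Tori).** Let the graph be a torus of fixed dimension $k\ge1$ and side at least $3$, or let it be edgeless with $n\ge3$ and put $k=0$. Suppose that $N(\gamma)\ge C\iota^5$ and that $s:=\sigma^2/(T_o\epsilon^2)$ lies in $[1,(L/\gamma)^4]$. Then
$$K^\star=\widetilde\Theta\left(\tau+\tau N(\min\{\delta,L\})+\frac{N(L)}{T_o}+N(\gamma)\Big[\frac sn+s^{1/8}\min\big\{\tau,s^{\frac1{k+1}}\big\}^{\frac{(7-k)_+}8}\Big]\right).$$

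**Corollary 2 (Two channels beat either one).** Fix $1\le k\le6$. As $p\to0$, there are parameters and $k$-dimensional tori with the following property. Removing the server, or removing all edges, increases $K^\star$ by a factor of at least $p^{-k/8}/\mathrm{polylog}(1/p)$.

This compares optimal algorithms for the three architectures on the same class of problems.

**Remark 1 (Federated case).** For $p=1$, the last term of Corollary 1 is $N(\gamma)s^{1/8}$. It does not improve with $n$ and decreases like $T_o^{-1/8}$.

**Remark 2 (Well-connected networks).** For $k\ge7$, the bracket in Corollary 1 is the same for $p=0$ and $p=1$. The server is then useful only because the agents hold different objectives. At $k=7$, a whole range of scales contributes equally to (3), so any loss per level of the solver would appear in the final rate.

**Remark 3 (Unrelated data).** Under the assumptions of [WC23] and for $n\ge2$, the pool of all agents gives
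$$K^\star=\widetilde O\Big(\frac{L\Delta}{\epsilon^2}\Big(\tau+\frac{\sigma^2}{nT_o\epsilon^2}\Big)\Big).$$
For mixing rate $\lambda_w$, the spectral diameter bound [CFM94] gives $\tau=\widetilde O(1/(p+\sqrt{\lambda_w}))$. The network factor of PISCO is of order $(p+\lambda_w)^{-2}$. On tori, Theorem 2 with $Q=\infty$ and $\delta=2L$ matches the display, so the better of the two pure architectures is already optimal there. The gain in Corollary 2 needs the finer assumptions.

## 5 Conclusions

Up to logarithmic factors, the round complexity of a semi-decentralized network is set by its most expensive curvature scale, seen from the best agent. One algorithm attains this bound on every graph, and only its choice of leader and pools depends on the network.

The powers of the logarithm in Theorem 1 are large, and we make no claim about practical performance. The algorithm needs the problem parameters, and the lower bound uses high dimension. Removing these limitations and allowing a different server probability for each agent are natural next questions.

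## A Technical Lemmas

### A.1 Pooled estimates

**Lemma 1.** Let $(S,r)$ be a pool of $o$. Then $\nabla f_S-\nabla f$ is $2\delta(1-|S|/n)$-Lipschitz. For any constant $a$, with probability at least $1-e^{-a\iota}$, agent $o$ can estimate $\nabla f_S(x)$ within $\xi$ in time
$$\widetilde O\Big(\frac1{T_o}+r+\frac{\sigma^2}{\xi^2T_o|S|}\Big).$$

*Proof.* Since $\sum_i(f_i-f)=0$, the Lipschitz constant is at most
$$\delta\min\{1,(n-|S|)/|S|\}\le2\delta(1-|S|/n).$$

Send $x$ along a breadth-first tree, or through the server. Each member averages $\lceil72\sigma^2/(\xi^2|S|)\rceil$ queries, and the results are summed on the way back. By Chebyshev's inequality, their mean has error at most $\xi/3$ with probability at least $7/8$.

Repeat this $O(\iota)$ times. Return an estimate lying within $2\xi/3$ of more than half of the estimates, as in [HS16]. If more than half have error at most $\xi/3$, such an estimate exists and has error at most $\xi$. Hoeffding's inequality gives the required probability. With the same confidence, every wait for the server lasts $O(\iota/p)$ rounds. If $r=0$, no exchange is needed. ∎

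**Lemma 2.** If its two gradient estimates succeed, then $\|\mathrm{Prod}(v,\lambda)-Hv\|\le\lambda\|v\|$. For $\lambda=\widetilde\Omega(\gamma)$, the call takes time $\widetilde O(c_o(\lambda/8))$.

*Proof.* Only case (4) needs an argument. Per unit of $\|v\|$, the Taylor error is at most $Qh/2=\lambda/2$. Replacing $f$ by $f_S$ contributes at most $\lambda/4$, and so does sampling. Since $\gamma^2=Q\epsilon$, the accuracy $\xi=\lambda^2/(8Q)$ satisfies
$$\sigma^2/\xi^2=64(\sigma/\epsilon)^2(\gamma/\lambda)^4=\widetilde O(m(\lambda/8)).$$
Now apply Lemma 1. ∎

### A.2 The nested polynomials

Fix a shift $\nu$. Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Put
$$\Phi_k=\mathsf T_k\quad(k\le M),\qquad \Phi_k(t)=t^{k-M}\mathsf T_M(t)\quad(M<k\le M+q),\qquad\Phi=\Phi_{M+q}.$$
On $[-1,1]$, the standard bounds $|\mathsf T_k|\le1$, $|\mathsf T_k'|\le k^2$ and $|\mathsf T_k''|\le k^4$ give
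$$|\Phi_k|\le1,\qquad|\Phi_k'|\le\Gamma,\qquad|\Phi''|\le\Gamma^2,\qquad|\Phi(t)|\le|t|^q.$$
Also $\Phi_k(1)=1$ and $\Phi'(1)=\Gamma$. Define
$$Z_0(a)=1-a/\lambda_0,\qquad Z_{j+1}=\Phi\circ Z_j,\qquad P_j(a)=(1-Z_j(a))/a.$$

**Lemma 3.** For $0<a\le\lambda_0$, we have $|Z_j(a)|\le1$ and $0\le P_j(a)\le\min\{1/\lambda_j,2/a\}$. If $\lambda_{l+1}<a\le\lambda_l$ and $j\ge l+5$, then $|Z_j(a)|\le1/(q\Gamma)$.

*Proof.* Put $u_j=1-Z_j(a)$ and $x_j=a/\lambda_j$. Induction using $|\Phi|\le1$ and $|\Phi'|\le\Gamma$ gives $0\le u_j\le\min\{x_j,2\}$. This proves the first claim.

Taylor's formula at $1$ gives $u_{j+1}\ge\Gamma u_j(1-x_{j+1}/2)$. If $\lambda_{l+1}<a\le\lambda_l$, then $1/\Gamma<x_l\le1$ and $\sum_{j\le l}x_j\le4/3$. Hence
$$1\ge u_l\ge x_l\prod_{j=1}^l(1-x_j/2)\ge\frac1{3\Gamma}.$$
For $j\ge l+5$, it follows that $|Z_j(a)|\le\exp(-q^5/(3\Gamma))\le e^{-q/6}\le1/(q\Gamma)$. ∎

### A.3 Error propagation through a cycle

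Write $A=H+\nu I$. Let $\Pi_\nu$ project onto the eigenspaces of $H$ with eigenvalue at least $-\nu/2$.

**Lemma 4.** The call $\mathrm{Cycle}_J(r^{\rm top})$ either aborts with a witness $u$ satisfying $\|\Pi_\nu u\|\le\zeta\|u\|$, or returns $v$ satisfying $\|\Pi_\nu(r^{\rm top}-Av)\|\le\zeta\|r^{\rm top}\|$.

*Proof.* Normalize $\|r^{\rm top}\|=1$. By the abort rule, every executed product has error at most $\xi:=3\theta/\zeta$.

Replace every vector by its image under $\Pi_\nu$. The images obey the same linear recursion, with errors at most $\xi$, on a space where $A$ has spectrum in $[\nu/2,\lambda_0]$. It suffices to prove that the images satisfy $\|v_k\|\le3/\lambda_{j+1}$ in every call of level $j+1$, and that the final residual is at most $\zeta$.

*Step 1: Unrolling one call.* Consider a call of level $j+1$ with input $r$. Put
$$Z=Z_j(A),\qquad e_i=A^{-1}r-v_i,\qquad d_i=\mathrm{Cycle}_j(r_i)-P_j(A)(r-Av_i).$$
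Then $e_{i+1}=2Ze_i-e_{i-1}-2d_i$ for $1\le i<M$, and $e_{i+1}=Ze_i-d_i$ otherwise. Therefore
$$v_k=A^{-1}(I-\Phi_k(Z))r+\sum_{i<k}G_{k,i}(Z)d_i.\tag{5}$$
For $k\le M$, the polynomials are $G_{k,0}=\mathsf U_{k-1}$ and $G_{k,i}=2\mathsf U_{k-1-i}$ for $i\ge1$. For $k>M$, they are $t^{k-M}G_{M,i}(t)$ if $i<M$, and $t^{k-1-i}$ if $i\ge M$.

On $[-1,1]$ we have $|\mathsf U_i|\le i+1$. Moreover, every $G_{M+q,i}$ except the last has a factor $t$. Thus
$$\sum_{i<k}\sup_{|t|\le1}|G_{k,i}(t)|\le\Gamma,\qquad\sum_i\sup_{|t|\le1/(q\Gamma)}|G_{M+q,i}(t)|\le1+\frac1q.\tag{6}$$

*Step 2: Errors in one spectral band.* Let $\Pi^l$ project onto the eigenvalues of $A$ in $(\lambda_{l+1},\lambda_l]$. The bands $0\le l\le J-5$ cover the spectrum. We claim that every completed call satisfies
$$\|\Pi^l(\mathrm{Cycle}_j(r)-P_j(A)r)\|\le\frac{\eta_j}{\lambda_{\min\{j,l+5\}}},\tag{7}$$
where $\eta_0=0$ and $\eta_{j+1}=(1+1/q)(\eta_j+2\xi)$.

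Level $0$ is exact. Assume (7) at level $j$. On band $l$, Lemma 3 gives $P_j\le2/\lambda_{\min\{j,l+5\}}$, so
$$\|\Pi^ld_i\|\le(\eta_j+2\xi)/\lambda_{\min\{j,l+5\}}.$$
Insert this in (5) with $k=M+q$. If $j<l+5$, use the first bound of (6) and $\Gamma/\lambda_j=1/\lambda_{j+1}$. If $j\ge l+5$, use Lemma 3 and the second bound of (6). This proves (7) at level $j+1$.

Since $J\le q$, every $\eta_j$ is at most $\eta:=6q\xi$. Summing over at most $q$ bands gives
$$\|d_i\|\le q\eta/\lambda_j,\qquad\|Ad_i\|\le q\eta\Gamma^5.\tag{8}$$
The choice of $\theta$ ensures $2q^2\eta\Gamma^6\le\zeta$.

*Step 3: Norms.* By (5), (6) and (8),
$$\|r_k\|\le\|r-Av_k\|+\xi\le\|r\|+2q\eta\Gamma^6\le\|r\|+1/q.$$
The recursion has depth at most $q$, so every input has norm at most $2$. Since $0\le(1-\Phi_k(Z_j(a)))/a\le\Gamma/\lambda_j$, equation (5) gives
$$\|v_k\|\le(2+q\eta)/\lambda_{j+1}\le3/\lambda_{j+1}.$$
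These bounds use only inner calls that have already finished, so they also hold at an abort. If no abort occurs, Lemma 3 and (7) bound the final residual by $1/(q\Gamma)+q\eta\Gamma^5\le\zeta$. ∎

**Lemma 5.** For $b\ne0$, $\mathrm{Refine}(b,\nu)$ ends after $O(q)$ cycles. It returns a solution with $\|b-Av\|\le2\zeta\nu\|v\|$, or a witness $u\ne0$ with $\|\Pi_\nu u\|\le5\zeta\|u\|$.

*Proof.* The bound on a solution follows from the test in step 2. Whenever that test fails, the product error in $r'$ is at most $\zeta^2\nu\|v\|<\zeta\|r'\|$. The same holds for $r$, by the preceding iteration. Lemma 4 then gives
$$\|\Pi_\nu r'\|\le2\zeta\|r\|+\zeta\|r'\|,$$
which is at most $5\zeta\|r'\|$ when $\|r'\|>\|r\|/2$.

Failure of the test also implies
$$\|b\|\le\|r'\|+(L+2\nu)\|v\|\le\Big(1+\frac{L+2\nu}{\zeta\nu}\Big)\|r'\|.$$
Hence the residual can be halved only $O(q)$ times. ∎

### A.4 Proof of Theorem 3

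A solution from step 1 has the required accuracy by Lemma 5. A witness at shift $\nu$ implies $\Pi_\nu\ne I$, so $\nu<2L$. Step 2 is therefore started at most $q$ times, with at most $q$ shifts each time.

Consider its last pass, and normalize $\|u\|=1$. The intervals $[-\nu'/2,-\nu'/4)$ cover the spectrum of $H$ below $-\nu/2$. For some $\nu'$, the spectral projector $B$ of this interval satisfies $\|Bu\|\ge1/\sqrt{2q}$. Let $v$ be the solution for this shift, so that
$$(H+\nu'I)v=u+e,\qquad\|e\|\le2\zeta\nu'\|v\|.$$
We claim that $v^\top Hv\le-\mu\|v\|^2/4$.

If $\nu'\|v\|\ge4$, then $v^\top(H+\nu'I)v\le\|v\|(1+\|e\|)\le\nu'\|v\|^2/2$, which proves the claim.

Otherwise $\|e\|\le8\zeta$. Split $v^\top(H+\frac\mu4I)v$ over the spectrum of $H$.

- On the range of $\Pi_\nu$, we have $H+\nu'I\succeq\frac{\nu'}2I$ and $\|\Pi_\nu(u+e)\|\le13\zeta$. This part contributes at most $338/(q^2\nu')$.
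- On the range of $B$, we have $H+\frac\mu4I\preceq-\frac{\nu'}8I$ and $\|Bv\|\ge\|B(u+e)\|/\nu'\ge1/(2\sqrt q\,\nu')$. This part contributes at most $-1/(32q\nu')$.
- The remaining part is nonpositive.

The sum is negative because $q$ is large, which proves the claim. So some solution passes the test in step 3. Any vector that passes satisfies $v^\top Hv\le-\mu\|v\|^2/8$.

It remains to count products. A cycle makes at most $(M+q)^{J-j+1}$ calls with tolerance $\theta\lambda_j$. Since $J\le q$ and $\lambda_J\ge\nu\Gamma^{-5}/2$,
$$(M+q)^{J-j+1}\le e\,\Gamma^{(J-j+1)/2}=e\sqrt{\Gamma\lambda_j/\lambda_J}\le q^{O(1)}\sqrt{\theta\lambda_j/\mu}.$$
There are $q^{O(1)}$ cycles and $q^{O(1)}$ other products. Every tolerance is at least $\mu/q^{O(1)}$. ∎

## B Proof of Theorem 1

The algorithm requests $e^{O(\iota)}$ pooled estimates. By Lemma 1, all succeed within their time bounds with probability at least $3/4$. We work on this event.

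**Tracking error.** We have $f=\sum_jh_j$, and $y_0$ is refreshed in every iteration. For $j\ge1$, Lemma 1 shows that $\nabla h_j$ is $6\omega_j$-Lipschitz. Its estimate was taken within distance $2^j\varrho$ of $x^k$. The total error from staleness is thus at most $\sum_{j=1}^R6\omega_j2^j\varrho=\gamma\varrho/2$. The $2R+1$ sampling errors also sum to at most $\gamma\varrho/2$. Hence $\|g-\nabla f(x^k)\|\le\gamma\varrho$.

**Descent.** For $\|w\|\le\varrho$, we have $\|\nabla f(x^k+w)-\nabla f(x^k)-Hw\|\le\gamma\varrho$. This follows from $Q\varrho\le\gamma$ if $\gamma<L$, and from $L$-smoothness if $\gamma=L$. Therefore
$$\|\nabla f(x^k+w)-g-Hw\|\le2\gamma\varrho,$$
$$f(x^k+w)\le f(x^k)+\langle g,w\rangle+\tfrac12w^\top Hw+2\gamma\varrho^2.\tag{9}$$
By Theorem 3, any output has gradient norm at most $\frac54\mu\varrho+2\gamma\varrho=62\gamma\varrho<\epsilon$.

Suppose instead that a step $w$ is taken. If $v^\top Hv\le-\mu\|v\|^2/8$, then
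$$\langle g,w\rangle+\tfrac12w^\top Hw\le-\mu\varrho^2/16=-3\gamma\varrho^2.$$
Otherwise $v$ is a solution with $\|v\|>\varrho$, and $\langle g,v\rangle\le-v^\top Hv-\frac34\mu\|v\|^2<0$. Then $w=tv$ with $t=\varrho/\|v\|<1$, and
$$\langle g,w\rangle+\tfrac12w^\top Hw\le-\tfrac34t\mu\|v\|^2-(t-t^2/2)\,v^\top Hv\le-\tfrac58\mu\varrho^2.$$
In both cases (9) shows that $f$ decreases by at least $\gamma\varrho^2$. The algorithm therefore outputs a point within $I=O(N(\gamma))$ iterations.

**Running time.** For $j<R$, the tracker uses the pool $S^j$ a total of $O(I/2^j)=\widetilde O(N(\omega_j))$ times. Each use costs $\widetilde O(c_o(\omega_j))$. The pool $S^R$ is used once, at cost $\widetilde O(\tau+c_o(\gamma))$.

Products with tolerance at least $L$ are free. Divide the others into $O(\iota)$ classes with tolerances in $(\lambda/2,\lambda]$, where $\widetilde\Omega(\gamma)\le\lambda\le L$. By Theorem 3, a class contains
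$$\widetilde O\big(N(\gamma)\sqrt{\lambda/\gamma}\big)=\widetilde O(N(\lambda/16))$$
calls over the whole run. By Lemma 2, each costs $\widetilde O(c_o(\lambda/16))$. Every contribution is $\widetilde O(\mathcal K)$. ∎

## C Proof of Theorem 2

### C.1 Reduction to finitely many scales

In this appendix, let $J=\lceil2\iota\rceil$ and $W=\lceil C_1\iota\rceil$. Let $N_0$ be the largest power of $4$ not exceeding $N(\gamma)/(C_2J^4)$. Here $C_1$ and $C_2$ are large constants. The hypothesis ensures $N_0\ge2W$.

A *type* is a power of four $\kappa\in[1/N_0,L/\gamma]$, and represents the curvature $\gamma\kappa$. There are at most $J$ types. Put
$$n_\kappa=N_0\min\{\kappa,\sqrt\kappa\},\qquad\Lambda=\min_o\max_{\kappa:\,n_\kappa\ge2W}n_\kappa c_o(\gamma\kappa).$$
We claim that
$$\mathcal K\le CJ^4(W\tau+\Lambda).\tag{10}$$
Let $o$ attain $\Lambda$. Given $\lambda\le L$, let $\kappa$ be the largest type at most $\lambda/\gamma$. Then $N(\lambda)c_o(\lambda)\le CJ^4n_\kappa c_o(\gamma\kappa)$, which suffices if $n_\kappa\ge2W$. If $n_\kappa<2W$, or if no such type exists, then $\lambda\le\gamma$ and $N(\lambda)\le CJ^4W$. The pool of all agents gives $c_o(\lambda)\le\tau+c_o(\gamma)$. Hence $N(\lambda)c_o(\lambda)\le CJ^4W\tau+N(\gamma)c_o(\gamma)$, and (10) follows.

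Next, $K^\star\ge\tau/3$. Give every agent the function $\frac\gamma2\|x\|^2$. Add $\pm2n\epsilon x_1$ for one agent at distance at least $D/2$ from the output agent. Both instances satisfy the assumptions, and they have no common $\epsilon$-stationary point. In fewer than $\tau/3$ rounds, no server exchange occurs with probability at least $2/3$. The output is then independent of the sign. So one of the two instances has success probability at most $2/3$.

It remains to prove $K^\star\ge\Lambda/(C\iota^4)$.

### C.2 A chain containing all scales

For each type $\kappa$, create $n_\kappa$ *links*, at positions $1/n_\kappa,2/n_\kappa,\dots,1$. Each has length $\ell=\min\{1,\kappa^{-1/2}\}$. Order all links by position, breaking ties by decreasing type. Group them into consecutive *strings* as follows.

- The links with $\kappa\ge1$ and position in $((b-1)/N_0,b/N_0]$ form one string of amplitude $1$, for each $b\le N_0$.
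- Each link with $\kappa<1$ forms its own string, of amplitude $1/\kappa$.

The grids of positions are nested, so successive amplitudes satisfy $a_\beta\le4a_{\beta-1}$. Each string has total length at most $J$, and $\sum_\beta a_\beta\le JN_0$.

A string with $k$ links has $k+1$ sites of its own. Its end sites have mass $1$. An inner site has mass equal to the larger length of its two links. The total mass of a string is at most $4J$.

Number all sites in order as $1,\dots,E$. For $y\in\mathbb R^E$, a site $e$ of mass $\mathsf m_e$ in string $\beta$ has *height* $u_e=y_e/(a_\beta\sqrt{\mathsf m_e})$. Let $s_\beta$ and $z_\beta$ be the first and last heights of string $\beta$, and put $z_0=1$.

Fix three smooth functions on $\mathbb R$:

- $\psi$ is even and convex, equals $t^2/2$ on $[-1,1]$, and is affine on $[2,\infty)$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
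- $\Upsilon$ is nonnegative and nondecreasing, with $\Upsilon'\ge1$ on $[-1,1]$ and $\Upsilon'=0$ outside $[-2,2]$.

Define
$$F(y)=\sum_\beta a_\beta\Big[\Psi(-z_{\beta-1})\Upsilon(-s_\beta)-\Psi(z_{\beta-1})\Upsilon(s_\beta)+\sum_{\text{links }(e-1,e)\text{ of }\beta}\ell^{-6}\psi\big(\ell^{5/2}(u_{e-1}-u_e)\big)\Big].$$
Write $F=\sum_eF_e$, where $F_e$ is the link term or the coupling term ending at site $e$. It depends only on $(y_{e-1},y_e)$. For $e\ge2$, its gradient vanishes when both coordinates are zero.

The derivative of order $k\in\{1,2,3\}$ of a link term is at most $Ca_\beta\ell^{-6}(\ell^2/a_\beta)^k$. For type $\kappa$, this gives
$$\|\nabla F_e\|\le C\max\{1,\kappa^2\},\qquad\|\nabla^2F_e\|\le C\kappa,\qquad\|\nabla^3F_e\|\le C.\tag{11}$$
For a coupling term, all three are at most $C$, because $a_\beta\le4a_{\beta-1}$. Terms whose indices have the same parity use disjoint coordinates. Hence $\|\nabla^2F\|\le CL/\gamma$ and $\|\nabla^3F\|\le C$.

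The functions $\Psi$, $\Upsilon$, $t\Psi'(t)$ and $t\Upsilon'(t)$ are bounded, while $\psi\ge0$ and $t\psi'(t)\ge0$. Thus
$$F(0)\le0,\qquad F\ge-CJN_0,\qquad\langle y,\nabla F(y)\rangle\ge-CJN_0.\tag{12}$$

**Lemma 6.** If $|y_E|<1/2$, then $\|\nabla F(y)\|\ge1/(8J^{3/2})$.

*Proof.* Suppose the gradient is smaller. On string $\beta$, put
$$g_e=a_\beta^{-1}\,\partial F/\partial u_e=\sqrt{\mathsf m_e}\,\partial F/\partial y_e.$$
By Cauchy–Schwarz, the sum of $|g_e|$ over the string is less than $\omega:=1/(4J)$.

The link terms cancel in $\sum_eg_e$. The two coupling contributions, at the first and last sites, are nonpositive. Hence the first one,
$$A_\beta=-\Psi(z_{\beta-1})\Upsilon'(s_\beta)-\Psi(-z_{\beta-1})\Upsilon'(-s_\beta),$$
satisfies $|A_\beta|\le\omega$.

Sum $g$ over the sites of the string preceding a link $(e-1,e)$. The result is $A_\beta+\ell^{-7/2}\psi'(\ell^{5/2}(u_{e-1}-u_e))$. So this value of $\psi'$ has magnitude at most $2\omega\ell^{7/2}<1$. Its argument therefore lies in the quadratic region, and $|u_{e-1}-u_e|\le2\omega\ell$. Summing over the links gives $|z_\beta-s_\beta|\le1/2$.

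If $|z_{\beta-1}|\ge1/2$, then $|A_\beta|<1$ forces $|s_\beta|>1$, and hence $|z_\beta|>1/2$. Induction from $z_0=1$ gives $|y_E|>1/2$, a contradiction. ∎

### C.3 Distributing the links

The next lemma uses ball carving in the manner of [Awe85].

**Lemma 7.** Let $0<\phi\le1/5$, $h>0$ and $r=h/(6\log_2(2n))$. There is a random set $O$, always of size at least $\phi n$, such that
$$|\mathcal B(o,h)|<(1-\phi)n\quad\Longrightarrow\quad\Pr(O\cap\mathcal B(o,r)=\emptyset)\ge1/2.$$

*Proof.* If some ball of radius $h/3$ has at least $(1-\phi)n$ agents, let $O$ be that ball. Whenever $\mathcal B(o,r)$ meets it, $\mathcal B(o,h)$ contains it, which proves the claim.

Otherwise it suffices to find two sets of size at least $\phi n$ at distance greater than $2r$, and to choose one uniformly. If some ball of radius $h/3-2r$ has at least $\phi n$ agents, take this ball and the complement of the concentric ball of radius $h/3$.

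In the remaining case, repeat the following until at least $\phi n$ agents are selected. Choose a remaining agent $v$. Take the least $j\ge0$ for which $\mathcal B(v,2r(j+1))$ contains at most twice as many remaining agents as $\mathcal B(v,2rj)$. Select the remaining agents of the smaller ball, and remove those of the larger ball.

We have $j\le\log_2n$, so $2rj\le h/3-2r$. Each step therefore selects fewer than $\phi n$ agents. In total, fewer than $2\phi n$ are selected and fewer than $4\phi n$ are removed. The selected agents and the remaining agents are the required sets. ∎

Put $h_\kappa=\Lambda/n_\kappa$. Give each term $F_e$ a set of *owners* $O_e$ and a probability $q_e$. The defaults are $O_e=[n]$ and $q_e=1$. Independently for each link, of type $\kappa$, a fair coin selects one of two kinds.

- A *noisy* link has $q_e=\min\{1,C_3J^3/m(\gamma\kappa)\}$, where $C_3$ is a large constant.
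- A *private* link with $\gamma\kappa<\delta$ has $O_e$ drawn from Lemma 7, with $\phi=\gamma\kappa/(5\delta)$ and $h=h_\kappa/4$. Other private links keep the defaults.

Set $w_{ie}=(n/|O_e|)\mathbf 1\{i\in O_e\}$ and $F^i=\sum_ew_{ie}F_e$. These functions average to $F$. By (11), $\|\nabla^2(F^i-F)\|\le C\delta/\gamma$.

### C.4 Rotation, scaling and the oracle

Let $U\in\mathbb R^{d\times E}$ have uniformly random orthonormal columns $U_e$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Choose $G\ge JN_0$ bounding $\sum_e\big(|F_e(0)|+\sum_{k=1}^3\sup\|\nabla^kF_e\|\big)$. Define
$$\bar f_i(x)=\chi(\|x\|/\rho)\,F^i(U^\top x)+\frac\eta2\|x\|^2,\qquad\eta=\frac{C_4G}{\rho},$$
and let $\bar f$ be their average. We take $C_4$ large and then $\rho$ large.

On $\|x\|\le2\rho$, we have $|F(U^\top x)|\le3G\rho$. Terms in which the cutoff is differentiated therefore add $O(G)$ to $\nabla\bar f$. They add $O(nG/\rho)$ to the second and third derivatives of $\bar f$ and $\bar f_i$. For large $\rho$,
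$$\|\nabla^2\bar f\|\le\frac{CL}\gamma,\quad\|\nabla^3\bar f\|\le C,\quad\|\nabla^2(\bar f_i-\bar f)\|\le\frac{C\delta}\gamma,\quad\bar f(0)-\inf\bar f\le CJN_0.\tag{13}$$
If $\delta=0$, the third bound holds because $F^i=F$.

For $\|x\|\ge\rho$, the choice of $C_4$ gives $\|\nabla\bar f(x)\|\ge1$. For $\|x\|<\rho$, put $y=U^\top x$ and $g=U^\top\nabla\bar f(x)=\nabla F(y)+\eta y$. By (12), $\eta\|y\|^2\le\|g\|\|y\|+CG$. This implies $\|\nabla F(y)\|\le2\|g\|+\sqrt{CG\eta}$. For large $\rho$, Lemma 6 now yields
$$\|\nabla\bar f(x)\|\ge\frac1{32J^{3/2}}\quad\text{whenever }\|x\|\ge\rho\text{ or }|\langle U_E,x\rangle|<\tfrac12.\tag{14}$$

The actual objectives are
$$f_i(x)=\frac{\epsilon_0^2}{\gamma_0}\bar f_i\Big(\frac{\gamma_0x}{\epsilon_0}\Big),\qquad\epsilon_0=64J^{3/2}\epsilon,\quad\gamma_0=\gamma/C.$$
By (13), the inequality $\gamma^2\le Q\epsilon$ and the choice of $N_0$, they satisfy Assumptions 2 and 3. The points in (14) correspond to points with $\|\nabla f\|\ge2\epsilon$. We continue in the units of $\bar f$, where the permitted variance is $\sigma^2/\epsilon_0^2$.

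Fix an algorithm with running time $K$, and put $q_0=1/(100(nKT_o+1))$. Let $0<\alpha<1/2$ be small. For a query $x$ of agent $i$, put $y=U^\top x$. Let $\pi$ be the largest index with $|y_\pi|>\alpha$, or $0$ if there is none.

Write $y^{[k]}$ for $y$ with all coordinates after $k$ set to zero. Let $\bar f_i^{[k]}$ be $\bar f_i$ with $F^i(y)$ replaced by $F^i(y^{[k]})$. Define
$$V=\chi(\|x\|/\rho)\,w_{i,\pi+1}\,\partial_{\pi+1}F_{\pi+1}(y^{[\pi]})\,U_{\pi+1},\qquad V'=\nabla\bar f_i(x)-\nabla\bar f_i^{[\pi]}(x)-V,$$
where the term $V$ is omitted if $\pi=E$. In slot $t$, the oracle returns
$$\nabla\bar f_i^{[\pi]}(x)+\frac{X_{i,t,\pi+1}}{q_{\pi+1}}V+\frac{X_{i,t,0}}{q_0}V',\tag{15}$$
with independent coins $X_{i,t,e}\sim\mathrm{Bernoulli}(q_e)$.

This answer is unbiased. Its middle term is random only for a noisy link with $q_e<1$. By (11), its variance is then at most
$$\frac{C\max\{1,\kappa^4\}\,m(\gamma\kappa)}{C_3J^3}=\frac{C\sigma^2}{C_3J^3\epsilon^2}\le\frac{\sigma^2}{2\epsilon_0^2}.$$
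At $y^{[\pi]}$, all terms after $F_{\pi+1}$ have zero gradient. Since $\|y-y^{[\pi]}\|\le\alpha\sqrt E$, we get $\|V'\|\le CnG\alpha\sqrt E$. For small $\alpha$, the last term of (15) also has variance at most $\sigma^2/(2\epsilon_0^2)$. So Assumption 4 holds.

### C.5 Bounding the progress

Say that agent $i$ *opens* index $e$ in slot $t$ if $i\in O_e$ and $X_{i,t,e}=1$. Give every agent a counter, initially $0$. In each slot, a counter at $k$ increases by one if its agent opens $k+1$. At an exchange, it becomes the maximum counter among the agent and all those who can reach it. The counters depend on neither $U$ nor the algorithm.

**Lemma 8.** For sufficiently large $d$, the following holds with probability at least $0.98$. Every query or output $x$ of an agent with counter $k$ satisfies $\|x\|\ge2\rho$, or $|\langle U_e,x\rangle|\le\alpha$ for all $e>k$.

*Proof.* Consider a modified run in which the last term of (15) is dropped and $\pi$ is computed among indices at most $k$ only. Condition on all randomness except $U$. An answer then depends only on $U_1,\dots,U_k$, unless the agent opens $k+1$. In that case it may also depend on $U_{k+1}$. By induction, everything known to an agent with counter $k$ is a function of $U_1,\dots,U_k$.

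Given these columns, each later column is uniform on the unit sphere of their orthogonal complement. For $\|x\|<2\rho$ and $e>k$, Chebyshev's inequality gives
$$\Pr(|\langle U_e,x\rangle|>\alpha)\le\frac{4\rho^2}{\alpha^2(d-E)}.$$
For large $d$, a union bound excludes all these events with probability at least $0.99$. With probability at least $0.99$, all coins $X_{i,t,0}$ vanish. On both events the modified and actual runs coincide, since both answer $\eta x$ when $\|x\|\ge2\rho$. ∎

**Lemma 9.** Let $P=8C_3J^3+48\log_2(2n)$. If $K\le\Lambda/(300WP)$, then with probability at least $0.98$ no counter reaches $E$.

*Proof.* By the definition of $\Lambda$, every agent $o$ has a type $\kappa=\kappa(o)$ with $n_\kappa\ge2W$ and $c_o(\gamma\kappa)\ge h_\kappa$. Put $t_o=h_\kappa/P$. Let $\mathcal R_o=\mathcal B(o,2t_o)$ if $t_o<1/p$, and $\mathcal R_o=[n]$ otherwise. Call a link *blocked for $(o,t)$* if no agent of $\mathcal R_o$ opens it in the $\lceil t_oT_o\rceil$ slots starting at slot $t$.

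*Step 1: Blocking one link.* Suppose $t_oT_o\ge1$. We show that each link of type $\kappa(o)$ is blocked for $(o,t)$ with probability at least $1/4$. Let $S$ be the largest pool of $o$ with delay at most $h_\kappa/4$. Then $\mathcal R_o\subseteq S$.

Suppose first that $S$ is feasible in (2) at $\lambda=\gamma\kappa$. Since $1/T_o\le h_\kappa/4$, we have $m(\gamma\kappa)/(T_o|S|)\ge h_\kappa/2$. The number of relevant coins for the link is at most
$$2t_oT_o|S|\le4m(\gamma\kappa)/P.$$
A noisy link is therefore opened with probability at most $4C_3J^3/P\le1/2$.

Suppose instead that $S$ is infeasible. Then $\gamma\kappa<\delta$ and $1/p>h_\kappa/4$. Moreover, $S=\mathcal B(o,h_\kappa/4)$ has fewer than $(1-\gamma\kappa/\delta)n$ agents. Since $2t_o\le h_\kappa/(24\log_2(2n))$, Lemma 7 applies. A private link has no owner in $\mathcal R_o$ with probability at least $1/2$.

Each kind of link has probability $1/2$, which proves the claim.

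*Step 2: A union bound.* For fixed $(o,t)$, different links are blocked independently. We have $K\le\Lambda\le e^{O(\iota)}$, so there are $e^{O(\iota)}$ choices of an agent, a slot and a link. Take $C_1$ large. Then with probability at least $0.99$, for every $(o,t)$ with $t_oT_o\ge1$, every $W$ consecutive links of type $\kappa(o)$ include a blocked one. By Markov's inequality, with probability at least $0.99$ there are at most $100pK$ server exchanges. Assume both events.

*Step 3: Following the information.* Suppose some counter reaches $E$. Tracing it back gives a walk that occupies one agent in each slot and moves only as the exchanges allow. The walk opens $1,\dots,E$ in order, in distinct slots. Define its *progress* as the position of the last link passed. Progress goes from $0$ to $1$.

Cut the walk into consecutive windows. A window starting at agent $o$ lasts $\lceil t_oT_o\rceil$ slots. It is truncated at the first exchange if $t_o<1$, and at the first server exchange if $t_o<1/p$. During the window, the walk stays in $\mathcal R_o$.

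The window passes fewer than $W$ links of type $\kappa(o)$. This follows from Step 2 if $t_oT_o\ge1$, and otherwise the window has only one slot. So its progress is at most
$$W/n_{\kappa(o)}=WPt_o/\Lambda.$$

The last window contributes at most $W/n_{\kappa(o)}\le1/2$. For the other windows, we bound the sum of $t_o$ in three groups.

- Untruncated windows last at least $t_o$ each, so their sum is at most $K$.
- Truncated windows with $t_o<1$ end at distinct exchanges, so their sum is at most $K$.
- The others end at distinct server exchanges and have $t_o<1/p$, so their sum is at most $100K$.

The total progress is at most $1/2+102WPK/\Lambda<1$, a contradiction. ∎

By Lemmas 8 and 9 and (14), an algorithm with $K\le\Lambda/(300WP)$ fails with probability at least $0.96$ on the random instance. It therefore fails with that probability for some fixed choice of $U$, owners and link kinds. Since $WP=O(\iota^4)$, we obtain $K^\star\ge\Lambda/(C\iota^4)$. Together with $K^\star\ge\tau/3$ and (10), this proves Theorem 2. ∎

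## D Proof of Corollaries 1 and 2

**Corollary 1.** We have $|\mathcal B(o,r)|\asymp\min\{(1+r)^k,n\}$, with constants depending on $k$. Put $y=m(\lambda)/T_o$. Without the constraint involving $\delta$, the minimum in (2) is of order
$$y/n+\min\{y,\ y^{1/(k+1)},\ \tau\}.$$
The three options correspond to radius $0$, radius $\lceil y^{1/(k+1)}\rceil$, and all agents.

The constraint is void for $\lambda\ge\delta$, and otherwise adds at most $\tau$ to the price. For $\lambda\le\delta/2$, it forces $|S|\ge n/2$ and hence a delay of order at least $\tau$. So it contributes $\tau N(\min\{\delta,L\})$ to (3), up to constants.

The terms $1/T_o$ and $y/n$ contribute $N(L)/T_o$ and $N(\gamma)s/n$. For the remaining term, it suffices to consider $\lambda\ge\gamma$. There $N(\lambda)=N(\gamma)(s/y)^{1/8}$, and $y$ ranges over an interval containing $[1,s]$. Values $y<1$ give less than $y=1$. The contribution is therefore
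$$N(\gamma)s^{1/8}\max_{1\le y\le s}y^{-1/8}\min\{y^{1/(k+1)},\tau\}.$$
The maximum is at $y=1$ if $k\ge7$, and at $y=\min\{s,\tau^{k+1}\}$ if $k<7$. Theorems 1 and 2 finish the proof. ∎

**Corollary 2.** Let $t=1/p$, and take a torus of side $\lceil t^{56/k}\rceil$. Set
$$\epsilon=Q=T_o=1,\qquad\delta=0,\qquad L=t^{14},\qquad\sigma^2=\Delta=t^{56}.$$
Then $\gamma=1$, $s=(L/\gamma)^4=t^{56}$ and $\iota=O(\log t)$. Up to logarithmic factors, Corollary 1 gives the following values.

| Architecture | $K^\star/N(\gamma)$ |
|---|---|
| Gossip and server | $t^{7+(7-k)/8}$ |
| Server only | $t^{7+7/8}$ |
| Gossip only | $t^{56/(k+1)}\ge t^8$ |

Each of the last two exceeds the first by a factor of at least $t^{k/8}$. ∎
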